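# Pricing for Every Network: Distributed Resource Allocation with the Best Possible Simultaneous Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a distributed bandwidth allocation algorithm that approximates all canonical utility functions (symmetric, non-decreasing, concave, with $U(0)=0$) at once. Its ratio is within $1+\varepsilon$ of the best possible on every class of instances that is closed under deleting flows. The benchmark is centralized, and the algorithm is not told the class. Earlier distributed algorithms for this problem guarantee a ratio of $O(\log\rho)$, where $\rho$ bounds the number of edges, the number of explicitly listed routes, and the spread of the capacities. Our algorithm is randomized and synchronous and takes $(\varepsilon^{-1}\log\rho)^{O(1)}$ iterations. A flow sees only sums along its routes, and an edge sees only a sum over the routes that use it.

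We also determine exactly the best ratio that can be guaranteed on any given network. Finally, suppose that the graph joining flows to their edges is connected, with diameter at most a known $D$. Then $D(\varepsilon^{-1}\log\rho)^{O(1)}$ iterations suffice to come within $1+\varepsilon$ of the best ratio for the individual instance, and the linear dependence on $D$ cannot be avoided.

## 1 Introduction

We study how well the flows of a network can share its bandwidth when the social objective is unknown and no agent sees the whole instance. Cho and Goel [7] showed that a simple price mechanism is an $O(\log\rho)$-approximation for all canonical objectives simultaneously. That bound is dictated by the worst networks. On many others the objectives conflict much less, or not at all, and a central planner can compute the best compromise for the instance at hand [12].

We ask how much of the planner's advantage is real. Our main result is that a single distributed algorithm, in polylogarithmically many iterations, matches up to $1+\varepsilon$ every guarantee a planner can offer that remains valid when flows leave. In particular, it is optimal on every network.

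### 1.1 Problem description

An instance has $m$ edges with capacities $c_e\in[1,R]$, and $n$ flows. Flow $i$ has an explicit non-empty list $\mathcal P_i$ of routes. A unit of bandwidth on route $p$ consumes $a_{ep}\in\{0\}\cup[1,R]$ units of edge $e$, and every route consumes some edge. In bandwidth allocation, $a_{ep}$ indicates whether $e\in p$, and fixed routes are lists of length one. General coefficients cover Leontief demands [13].

A routing $f\ge0$ gives flow $i$ the bandwidth $x_i=\sum_{p\in\mathcal P_i}f_p$. Its *congestion* is $\max_e\sum_p a_{ep}f_p/c_e$. Let $K$ be the set of allocations $x$ that have a routing of congestion at most 1. When we add or scale allocations, we do the same to their routings. Let $\rho\ge2$ be an upper bound on $m$, $R$ and the total number of routes.

The simultaneous approximation ratio of $x\in K$ and the optimum of the instance are

$$r(x)=\sup_{U\text{ canonical}}\ \frac{\max_{y\in K}U(y)}{U(x)},\qquad \alpha^*=\min_{x\in K}r(x).$$

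For a non-empty set $Q$ of flows, let $\alpha^*(Q)$ be the optimum after all other flows are deleted. The *hereditary optimum* is

$$\alpha^{\rm her}=\max_Q\alpha^*(Q).$$

There is an agent for each flow and each edge, and the agents communicate through the channel used in [4, 7, 16]. An iteration has two halves.

1. Each flow places a number $f_p$ on each of its routes, and edge $e$ learns only $\sum_p a_{ep}f_p$.
2. Each edge posts a number $l_e$, and each flow learns only $\sum_e a_{ep}l_e$ for each of its routes.

These numbers are control signals, and only the final routing must be feasible. Agents are synchronous, keep state, and know $\rho$ and $\varepsilon$. Flows have distinct identifiers of $O(\log\rho)$ bits. Arithmetic, including exponentials, is exact. In each iteration our agents perform only $(\varepsilon^{-1}\log\rho)^{O(1)}$ operations per edge or route.

The *interaction graph* joins each flow to the edges that its routes consume. We discard edges that no route consumes.

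### 1.2 Motivation and related work

Kelly, Maulloo and Tan [16] and Bartal, Byers and Raz [4] gave price-based algorithms for a single objective. Kumar and Kleinberg [18] and Goel and Meyerson [12] showed that one allocation can be logarithmically close to optimal for all canonical objectives. Goel and Meyerson also computed $\alpha^*$ centrally, in polynomial time.

Cho and Goel first tried to distribute that computation [6]. They report in [7] that the attempt did not succeed, and give a different algorithm with ratio $O(\log\rho)$. Goel and Nazerzadeh [13] obtained logarithmic ratios for protocols that start from an arbitrary state, and for Leontief demands. These guarantees depend on the size of the instance rather than on its optimum. This leaves the question: *can a distributed algorithm compete with $\alpha^*$ itself?*

The question matters because $\alpha^*$ is often small. It equals 1 when $K$ is a polymatroid, as for flows from a single source [21, 11]. Distributed algorithms that exploit such structure are known for load balancing [1, 2], but they are specific to that problem. So we also ask: *what is the best ratio of a given network, and can one algorithm attain it on all networks?* This is an analogue, for solution quality, of universal optimality for running time [15].

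Other recent work on simultaneous guarantees concerns portfolios of solutions [14] and online allocation [3]. Mixed packing and covering, our inner subroutine, has been used for distributed load balancing in [5]. We know of no earlier distributed algorithm for our problem whose ratio is bounded in terms of $\alpha^*$ or $\alpha^{\rm her}$.

### 1.3 Overview of results and techniques

Let $0<\varepsilon\le1$. We prove four results.

1. **Optimality on every class** (Theorem 4.3). In $(\varepsilon^{-1}\log\rho)^{O(1)}$ iterations, a randomized algorithm finds a feasible $x$ that satisfies $r(x)\le(1+\varepsilon)\alpha^{\rm her}$ with probability at least $1-1/\rho$. Hence every existence theorem for a class closed under deleting flows becomes a distributed algorithm, at a loss of $1+\varepsilon$.

2. **Optimality on every instance** (Theorems 3.3 and 4.2). If the agents can also compute global sums, a deterministic algorithm achieves $(1+\varepsilon)\alpha^*$ in the same number of iterations. Without global sums, an extra factor $D$ suffices when the interaction graph is connected and has diameter at most a known $D$.

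3. **The ratio of a network** (Theorem 5.2). The worst value of $\alpha^*$ over all populations of flows in a network is a Choquet integral of its throughput function, maximized over edge prices. It equals 1 exactly for polymatroids. It is at most 2 for routes through the root of a tree, and $O(\log h)$ for unrestricted undirected routing from $h$ sources.

4. **The diameter is necessary** (Theorem 5.3). For $D$ up to a fixed power of $\rho$, any algorithm with at most $D$ iterations has ratio $\Omega(\log\rho/\log\log\rho)$ on some instance with diameter $O(D)$ and $\alpha^*\le6$. So $\alpha^{\rm her}$ cannot be replaced by $\alpha^*$ in the first result.

The main obstacle is that ordinary approximation is of the wrong kind. Fairness at a bandwidth level $t$ is measured by $\sum_i\min\{x_i,t\}$. A $(1+\varepsilon)$-approximation of this sum may starve an $\varepsilon$ fraction of the flows, and then $r(x)=\infty$. We can afford a relative error in bandwidth, but only an inverse polynomial error in the number of flows served.

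We get this accuracy from a conditional gradient iteration [10] on a potential whose slope changes slowly in relative terms. Every error made in a step can then be paid for with bandwidth, and the remaining error decreases geometrically. The inner solver is a variant of Young's algorithm [23].

To remove the global sums, we average over random clusterings, as Kuhn, Moscibroda and Wattenhofer [17] do for a single linear objective. The clusters come from random start times [19, 22]. Two further points are needed here. The clusters must be built and operated using sums alone. Also, every flow must take part in exactly the same number of clusterings, again because no flow may be neglected.

The algorithm has limitations. It is not a stateless protocol like those of [13], and we do not optimize the exponent in its running time. Routes must be listed, so allowing all paths of a graph can make $\log\rho$ as large as the path length times $\log m$.

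## 2 Background – Majorization and Shortfalls

Let $P_k(x)$ be the sum of the $k$ smallest entries of $x$, with $P_0=0$, and let $P_k^*=\max_{y\in K}P_k(y)$. We say that $x$ *dominates* $y$ if $P_k(x)\ge P_k(y)$ for all $k$.

**Theorem 2.1** (Goel and Meyerson [12]). *For $x\in K$ and $\alpha\ge1$, we have $r(x)\le\alpha$ if and only if $\alpha x$ dominates every $y\in K$.*

We measure domination by the *shortfall* at level $t>0$,

$$N_x(t)=\sum_i(1-x_i/t)_+,$$

where $u_+=\max\{u,0\}$. The shortfall is convex in $x$ and non-decreasing in $t$.

**Lemma 2.2.**

1. *$P_k(x)\ge t\,(k-N_x(t))$, with equality if $t$ is the $k$-th smallest entry of $x$.*
2. *$x$ dominates $y$ if and only if $N_x(t)\le N_y(t)$ for all $t>0$.*

**Proof:** We have $tN_x(t)=\max_{0\le k\le n}(kt-P_k(x))$, and the maximum is attained at $k$ if $t$ is the $k$-th smallest entry. This gives part 1 and the forward direction of part 2. For the converse, apply part 1 with $t$ equal to the $k$-th smallest entry of $y$. If that entry is zero, then $P_k(y)=0$ and there is nothing to prove. ∎

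We will also use the crude bounds

$$\rho^{-2}\le P_1^*\le P_k^*/k,\qquad y_i\le\rho^2\ \text{ for }y\in K,\qquad 1\le\alpha^*\le n. \tag{1}$$

The first holds because all flows can receive $1/(nR)$ at once, and the second because $y_i\le\sum_ec_e$. For the third, average the maximizers of $P_1,\dots,P_n$.

## 3 The Basic Algorithm and Analysis

In this section an iteration may also compute one *global sum*: every agent contributes a number and learns the total. Section 4 removes this assumption. We take $\varepsilon\le1/10$, prove a ratio of $e^{O(\varepsilon)}\alpha^*$, and rescale $\varepsilon$ at the end.

### 3.1 The inner solver

The following lemma is essentially due to Young [23]. We include a proof because we need the form of its steps.

**Lemma 3.1.** *Let $A$ and $B$ be non-negative matrices with $n'$ columns and $m'$ rows in total, where no column of $A$ is zero. There is a procedure SOLVE that either returns $\xi\ge0$ with $A\xi\le e^{5\varepsilon}\mathbf 1$ and $B\xi\ge\mathbf 1$, or correctly reports that $A\xi\le\mathbf 1$, $B\xi\ge\mathbf 1$ has no non-negative solution. It takes $O(\varepsilon^{-4}\log^3(m'n'/\varepsilon))$ steps. Each step uses $O(1)$ products with $A$, $B$ or their transposes, coordinate-wise operations, and sums of coordinates.*

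**Proof:** Let $W=(1+3\ln m')/\varepsilon$, and start from $\xi_j=1/(n'\sum_eA_{ej})$. Call row $r$ of $B$ *live* if $(B\xi)_r<W$. If no row is live, return $\xi/W$.

Otherwise put $\pi_e=\exp((A\xi)_e)$. Put $\sigma_r=\exp(-(B\xi)_r)$ on live rows and $\sigma_r=0$ on the others. Write $|\cdot|$ for the sum of coordinates, and let $\kappa$ be $|\pi|/|\sigma|$ rounded up to a power of $e^\varepsilon$. Call column $j$ *good* if

$$(A^{\mathsf T}\pi)_j\le\kappa\,(B^{\mathsf T}\sigma)_j.$$

If no column is good, report infeasibility. Otherwise multiply all good coordinates by $1+\varepsilon/(2W)$ and repeat.

A solution $\xi^*$ of the system satisfies $\pi\cdot A\xi^*/|\pi|\le1\le\sigma\cdot B\xi^*/|\sigma|$, so some column in its support is good. Hence a report of infeasibility is correct.

We show by induction that $A\xi\le e^{5\varepsilon}W\mathbf 1\le2W\mathbf 1$. Given this bound, the increment $\Delta$ of a step raises each row of $A$ and each live row of $B$ by at most $\varepsilon$. Therefore $\ln|\pi|$ rises by at most $e^\varepsilon\pi\cdot A\Delta/|\pi|$. Before dead rows are dropped, $\ln|\sigma|$ falls by at least $e^{-\varepsilon}\sigma\cdot B\Delta/|\sigma|$. Goodness gives

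$$\pi\cdot A\Delta/|\pi|\le e^\varepsilon\,\sigma\cdot B\Delta/|\sigma|.$$

So $\ln|\pi|+e^{3\varepsilon}\ln|\sigma|$ never increases, and it starts at no more than $\varepsilon W$. After a step, and before dead rows are dropped, $|\sigma|\ge e^{-W-\varepsilon}$. Thus $\ln|\pi|\le\varepsilon W+e^{3\varepsilon}(W+\varepsilon)\le e^{5\varepsilon}W$, which completes the induction.

Finally, $\kappa$ never decreases and takes $O(W/\varepsilon)$ values. While $\kappa$ is fixed, the set of good columns only shrinks, so some column is multiplied in every step. The quantity $\xi_j\sum_eA_{ej}$ stays between $1/n'$ and $2Wm'$. Each value of $\kappa$ therefore lasts $O((W/\varepsilon)\log(Wm'n'))$ steps. ∎

### 3.2 Matching prescribed shortfalls

Set

$$\delta=\frac{\varepsilon}{6\rho^5},\qquad q=1+\Big\lceil\frac{\ln(1/\delta)}{\varepsilon}\Big\rceil,\qquad\eta=\frac{\varepsilon}{10q},\qquad\theta=1-\frac1q,$$

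and define

$$\mu(u)=\min\{1,(\theta/u)^q\},\qquad\varphi(u)=\int_u^\infty\mu(s)\,ds,\qquad\Psi_t(x)=\sum_i\varphi(x_i/t).$$

The function $\varphi$ is convex and decreasing. It equals $1-u$ on $[0,\theta]$, and $\varphi(e^\varepsilon)\le\delta$. By convexity, $(1-u)_+\le\varphi(u)\le(1-e^{-\varepsilon}u)_++\delta$. Hence

$$N_x(t)\le\Psi_t(x)\le N_x(e^\varepsilon t)+n\delta. \tag{2}$$

Also $\varphi(u)=\int(s-u)_+\varphi''(s)\,ds$, so $\Psi_t$ is a non-negative combination of shortfalls. By Lemma 2.2, if $x$ dominates $y$ then $\Psi_t(x)\le\Psi_t(y)$.

The procedure MATCH receives a set $T$ of levels $t_1<\dots<t_L$, targets $b_t\ge0$, and a congestion bound $\beta$. It maintains an allocation $z$. Write $t_0=0$ and $u_{it}=z_i/t$, and let

$$d_t=\Psi_t(z)-b_t-n\delta+\sum_i\mu(u_{it})\,u_{it}.$$

We cut the bandwidth of each flow into $L$ slices, with a variable $f_{ps}\ge0$ for route $p$ and slice $s$. For $t=t_r$, put

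$$v_{it}=\frac1t\sum_{p\in\mathcal P_i}\sum_{s\le r}f_{ps}.$$

Consider the system

$$\begin{aligned}
\textstyle\sum_{p,s}a_{ep}f_{ps}&\le\beta c_e&&\text{for all }e,\\
\textstyle\sum_{p\in\mathcal P_i}f_{ps}&\le2(t_s-t_{s-1})&&\text{for all }i,s,\\
\textstyle\sum_i\mu(u_{it})\,v_{it}&\ge d_t&&\text{for all }t\in T.
\end{aligned}\tag{3}$$

Rows with $d_t\le0$ hold automatically and are omitted. After each row is divided by its right side, (3) has the form required by Lemma 3.1.

```
MATCH(T, b, β)
1  z ← 0
2  repeat ⌈ln(1/δ)/η⌉ times
3     call SOLVE on system (3) for the current z
4     if it reports infeasibility then fail
5     x ← the allocation that sends Σ_s f_ps on each route p
6     z ← (1 − η) z + η exp(2ε) x
7  return z
```

**Lemma 3.2.**

1. *If some $y\in\beta K$ has $\Psi_t(y)\le b_t$ for all $t\in T$, then MATCH does not fail.*
2. *If MATCH returns $z$, then $z$ has congestion at most $e^{7\varepsilon}\beta$, and $\Psi_t(z)\le b_t+2n\delta$ for all $t\in T$.*

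**Proof:**

1. Put the part of $y_i$ between $2t_{s-1}$ and $2t_s$ into slice $s$, divided among the routes in the same proportions as $y_i$. The first two families of constraints in (3) hold, and $v_{it}=\min\{y_i/t,2\}$. Since $\varphi(2)\le\delta$, we have $\sum_i\varphi(v_{it})\le b_t+n\delta$. Convexity gives

   $$\varphi(v_{it})\ge\varphi(u_{it})-\mu(u_{it})(v_{it}-u_{it}).$$

   Summing over $i$ gives the third family. So (3) is feasible for every $z$.

2. Each $x$ in line 5 has congestion at most $e^{5\varepsilon}\beta$, which gives the bound on congestion.

   Fix $t$ and $i$, and write $u=u_{it}$, and $v=v_{it}$ for the solution returned by SOLVE. Then $v\le x_i/t$. Also $v\le2e^{5\varepsilon}$, so $e^{2\varepsilon}v\le5$. The definition of $\mu$ gives

   $$\mu((1-\eta)u)\le(1-\eta)^{-q}\mu(u)\le e^\varepsilon\mu(u).$$

   Since $|(\ln\mu)'|\le q/\theta\le2q$, it also gives

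   $$\mu(u+5\eta)\ge e^{-10q\eta}\mu(u)=e^{-\varepsilon}\mu(u).$$

   Thus moving from $u$ down to $(1-\eta)u$ raises $\varphi$ by at most $\eta e^\varepsilon\mu(u)u$. Moving up from there by $\eta e^{2\varepsilon}v$ lowers $\varphi$ by at least $\eta e^\varepsilon\mu(u)v$. Any further increase only lowers $\varphi$.

   Let $z'$ be the allocation after line 6. Summing over $i$ and using the third family in (3),

   $$\Psi_t(z')\le\Psi_t(z)+\eta e^\varepsilon\Big(\sum_i\mu(u_{it})u_{it}-d_t\Big)=\Psi_t(z)-\eta e^\varepsilon\big(\Psi_t(z)-b_t-n\delta\big).$$

   So the excess $E=\Psi_t(z)-b_t-n\delta$ satisfies $E'\le(1-\eta e^\varepsilon)E$. It starts at no more than $n$, and therefore ends at no more than $n\delta$. ∎

Note that $\varepsilon$ does not enter the final error, except through $\delta$. The factor $e^{2\varepsilon}$ in line 6 pays for the whole error of linearization.

### 3.3 Attaining the optimum of the instance

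Let $T_0$ be the set of powers of $e^\varepsilon$ in $[e^{-2\varepsilon}\rho^{-2},\rho^2]$. The algorithm first finds the best shortfall at each level separately. It then finds the least congestion at which all these shortfalls can be matched together.

```
BEST-MAJORIZATION()
1  for each t in T0
2     lo ← 0; hi ← n; y^t ← 0
3     while hi − lo > nδ
4        b ← (lo + hi)/2
5        if MATCH({t}, b, 1) returns z then hi ← b; y^t ← z
6        else lo ← b
7     b_t ← Ψ_t(y^t)
8  for β = 1, exp(ε), exp(2ε), ...
9     if MATCH(T0, (b_t), β) returns z
10       then output z / (exp(7ε) β) and stop
```

**Theorem 3.3.** *With global sums, BEST-MAJORIZATION outputs a feasible $x$ with $r(x)\le e^{19\varepsilon}\alpha^*$ in $(\varepsilon^{-1}\log\rho)^{O(1)}$ iterations.*

**Proof:**

**Feasibility:** This is the congestion bound in Lemma 3.2.

**Approximation guarantee:** By Lemma 3.2, the bisection maintains $lo\le\min_{y\in K}\Psi_t(y)$ and $\Psi_t(y^t)\le hi+2n\delta$. Hence

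$$y^t\in e^{7\varepsilon}K,\qquad b_t\le\min_{y\in K}\Psi_t(y)+3n\delta.$$

Let $x^*\in K$ have $r(x^*)=\alpha^*$. Then $e^{7\varepsilon}\alpha^*x^*$ dominates every $y^t$, so it meets all the targets $b_t$. The loop in line 8 therefore stops with $\beta\le e^{8\varepsilon}\alpha^*$. By Lemma 3.2 and (2), the returned $z$ satisfies

$$N_z(t)\le N_y(e^\varepsilon t)+6n\delta\qquad\text{for all }y\in K\text{ and }t\in T_0.$$

Fix $k$. Let $y$ attain $P_k^*$, and let $s$ be its $k$-th smallest entry. By (1), $\rho^{-2}\le s\le\rho^2$, so some $t\in T_0$ has $e^\varepsilon t\le s\le e^{2\varepsilon}t$. Lemma 2.2 now gives

$$P_k(z)\ge t\,(k-N_y(s))-6n\delta t=\frac ts\,P_k^*-6n\delta t.$$

Here $6n\delta t\le\varepsilon\rho^{-2}\le\varepsilon P_k^*$. So $P_k(z)\ge(e^{-2\varepsilon}-\varepsilon)P_k^*\ge e^{-4\varepsilon}P_k^*$. The output is $z$ divided by at most $e^{15\varepsilon}\alpha^*$, and Theorem 2.1 gives the ratio.

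**Running time:** Each flow holds its own variables and slice constraints, and each edge holds its capacity constraint. Multiplying by the capacity rows, or by their transpose, takes one iteration. The remaining rows of (3), the numbers $d_t$, and the tests in SOLVE take $O(|T_0|)$ global sums per step. All branching depends on global sums, so all agents follow the same branch.

The size of $T_0$ and the length of every loop are $(\varepsilon^{-1}\log\rho)^{O(1)}$. For line 8 this uses $\alpha^*\le n$. ∎

## 4 Removing the Global Sums

Let $M_{ie}=M_{ei}=\sum_{p\in\mathcal P_i}a_{ep}$. These are positive weights on the links of the interaction graph. If each flow places the same number on all its routes, one iteration implements the following primitive: every agent $u$ sends a number $s_u$, and every agent $v$ learns $\sum_uM_{uv}s_u$. An agent cannot address a neighbor or tell its neighbors apart.

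### 4.1 Clusters from sums

Give each flow $i$ an integer start time $\sigma_i\ge0$, possibly infinite. The *arrival time* of an agent $v$ is

$$\tau(v)=\min_i\big(\sigma_i+\operatorname{dist}(i,v)\big),$$

where distance counts links of the interaction graph. The *label* of $v$ is the minimizing flow if that flow is unique, and $\bot$ otherwise. The agents with a given label other than $\bot$ form a *cluster*. A flow is *interior* if it and all its neighbors lie in one cluster.

**Lemma 4.1.** *Suppose that all arrival times are at most a known $\Delta\ge1$. In $O(\Delta)$ iterations, every agent learns its label and every flow learns whether it is interior. After that, all clusters can simultaneously compute a sum over their members, and announce it to them, in $O(\Delta)$ iterations.*

**Proof:** Call a neighbor $u$ of $v$ a *parent* of $v$ if $\tau(u)=\tau(v)-1$. The minimizers at $v$ are the minimizers at its parents, together with $v$ itself if $\sigma_v=\tau(v)$. So arrival times and labels can be computed in order of time, provided an agent can test whether all the neighbors now sending have the same label.

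For this test, a sender with identifier $j$ as its label sends $1$, $j$ and $j^2$ in three iterations. A sender with label $\bot$ sends 1 in a fourth. The receiver obtains the weighted mean and variance of the identifiers. The senders share a label other than $\bot$ exactly when the fourth sum and the variance are both zero, and the mean is then that label. The same test tells a flow whether it is interior.

If $v$ lies in a cluster, then all its parents lie in that cluster. The flow that names the cluster, its *center*, is the only member without parents. Put $C(v)=1$ at centers, and at the other members compute in order of time

$$C(v)=\sum_{u\text{ parent of }v}M_{uv}C(u).$$

To form a sum, proceed in reverse order of time. Agents labeled $\bot$ stay silent. A member $v$ holding the value $V(v)$ sends $V(v)/C(v)$. Each parent $u$ multiplies the total it hears by $C(u)$ and adds the result to its own value. Thus $V(v)$ is divided among the parents of $v$ in the proportions $M_{uv}C(u)/C(v)$, which add up to 1. The center ends with the exact total $V$.

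To announce the total, proceed in order of time. Each member $u$ sends $C(u)V$, and each receiver $v$ divides what it hears by $C(v)$. Every signal that is used passes between a member and its parent, so different clusters do not interfere. ∎

Splitting in proportion to path counts is an idea from parallel flow algorithms [8].

### 4.2 Small diameter

**Theorem 4.2.** *If the interaction graph is connected and has diameter at most a known $D$, a deterministic algorithm finds a feasible $x$ with $r(x)\le(1+\varepsilon)\alpha^*$ in $D(\varepsilon^{-1}\log\rho)^{O(1)}$ iterations.*

**Proof:** Elect the flow with the largest identifier, one bit at a time. The remaining candidates whose current bit is 1 flood a positive signal for $D$ iterations. Candidates whose bit is 0 withdraw if they hear it.

Give the winner start time 0 and all other flows start time $\infty$. There is then a single cluster, containing all agents. Lemma 4.1 supplies the global sums for Theorem 3.3, which we run with $\varepsilon$ reduced by a constant factor. ∎

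### 4.3 Arbitrary instances

Let

$$J=\lceil2\varepsilon^{-2}\ln\rho\rceil,\qquad J'=\lceil(1-4\varepsilon)J\rceil,\qquad\Delta=\lceil\varepsilon^{-1}\ln(J\rho^4)\rceil.$$

```
LOCAL-MAJORIZATION()
1  for j = 1, ..., J
2     each flow i draws an integer g_i ≥ 0 with Pr[g_i ≥ k] = (1 − ε)^k
3     form clusters with start times σ_i = Δ − min{g_i, Δ}
4     a flow participates if it is interior and has so far
         participated fewer than J′ times
5     each cluster runs BEST-MAJORIZATION on its participants
6     x^j ← the resulting allocation, with 0 for all other flows
7  output x = (x^1 + ... + x^J)/J
```

Flows that do not participate still help to compute the sums of their cluster.

**Theorem 4.3.** *With $\varepsilon$ reduced by a constant factor, LOCAL-MAJORIZATION runs in $(\varepsilon^{-1}\log\rho)^{O(1)}$ iterations and always outputs a feasible $x$. With probability at least $1-1/\rho$,*

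$$r(x)\le(1+\varepsilon)\,\alpha^{\rm her}.$$

**Proof:**

**Feasibility and running time:** Participants in different clusters use disjoint sets of edges. So each $x^j$ is feasible, and so is their average. For the same reason, the clusters can exchange loads and prices at the same time without interference.

All arrival times are at most $\Delta+1$, so Lemma 4.1 provides each cluster with its sums. The clusters alternate between an exchange of loads and prices and the computation of a sum, up to the common time bound from Theorem 3.3.

**Every flow participates $J'$ times:** Ignore the truncation in line 3 for the moment, and fix a flow $v$. Let $i$ maximize $g_i-\operatorname{dist}(i,v)$, with ties broken by identifier. Condition on $i$ and on all the other draws. The conditioning says exactly that $g_i\ge k$ for some integer $k\ge0$.

The geometric distribution is memoryless, so $g_i\ge k+3$ with conditional probability $(1-\varepsilon)^3\ge1-3\varepsilon$. In that case $i$ wins at $v$ by a margin of at least 3. It then wins strictly at every neighbor of $v$, so $v$ is interior.

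The $J$ clusterings are independent. By Hoeffding's inequality, $v$ is interior fewer than $J'$ times with probability at most $e^{-2\varepsilon^2J}\le\rho^{-4}$. The truncation changes some draw with probability at most $nJe^{-\varepsilon\Delta}\le\rho^{-3}$. Hence, with probability at least $1-2\rho^{-3}\ge1-1/\rho$, every flow participates exactly $J'$ times. Assume this from now on.

**Approximation guarantee:** Put $\alpha=e^{19\varepsilon}\alpha^{\rm her}$, and fix $y\in K$ and $t>0$. Let $Q$ be the set of participants of a cluster in round $j$. The restriction of $y$ to $Q$ is feasible for that sub-instance. By Theorem 3.3 and Lemma 2.2,

$$\sum_{i\in Q}(1-\alpha x_i^j/t)_+\le\sum_{i\in Q}(1-y_i/t)_+.$$

Sum this over all clusters and all rounds, and divide by $J'$. The right side becomes exactly $N_y(t)$.

The average of $x_i^j$ over the $J'$ rounds in which $i$ participates is $(J/J')x_i$. By convexity, the left side is therefore at least the shortfall of $\alpha(J/J')x$ at level $t$. So $\alpha(J/J')x$ dominates every $y\in K$, and

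$$r(x)\le\frac{e^{19\varepsilon}}{1-4\varepsilon}\,\alpha^{\rm her}.\qquad∎$$

**Corollary 4.4.** *Let $\mathcal C$ be any class of instances closed under deleting flows, and let $\alpha(\mathcal C)$ be the supremum of $\alpha^*$ over $\mathcal C$. No algorithm, centralized or not, guarantees a ratio below $\alpha(\mathcal C)$ on $\mathcal C$. On each instance in $\mathcal C$, LOCAL-MAJORIZATION achieves $(1+\varepsilon)\alpha(\mathcal C)$ with probability at least $1-1/\rho$.*

**Proof:** The first claim is the definition of $\alpha^*$. The second follows from Theorem 4.3, since $\alpha^{\rm her}\le\alpha(\mathcal C)$ on $\mathcal C$. ∎

## 5 Exact Ratios and Limits

### 5.1 The ratio of a network

Given edge prices $l\ge0$, let $w_i(l)=\min_{p\in\mathcal P_i}\sum_ea_{ep}l_e$ be the price of the cheapest route of flow $i$. Let $n_l(s)$ be the number of flows with $w_i(l)>s$.

**Lemma 5.1.** *For every instance,*

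$$\alpha^*=\max_{l\ge0,\ l\cdot c=1}\ \int_0^\infty P^*_{n_l(s)}\,ds.$$

**Proof:** Let $Z$ be the polyhedron of all $z\ge0$ with $P_k(z)\ge P_k^*$ for every $k$. By Theorem 2.1, $\alpha^*$ is the least congestion at which some $z\in Z$ can be routed. Dualizing the capacity constraints gives

$$\alpha^*=\max_{l\ge0,\ l\cdot c=1}\ \min_{z\in Z}\ w(l)\cdot z.$$

For $z\in Z$ we have

$$w(l)\cdot z=\int_0^\infty\sum_{i:\,w_i(l)>s}z_i\,ds\ \ge\ \int_0^\infty P^*_{n_l(s)}\,ds.$$

To attain equality, number the flows in order of decreasing price and put $z_k=P_k^*-P_{k-1}^*$. Each $P_k(y)$ is convex in $k$, and hence so is $P_k^*$. Thus $z$ is non-decreasing and $P_k(z)=P_k^*$ for all $k$. This $z$ lies in $Z$ and gives equality. ∎

A *network* $\mathcal N$ consists of edges, capacities and finitely many *types*, each of which is a list of routes. A *population* has any number of flows of each type. For a set $X$ of types, let $\nu(X)$ be the largest total bandwidth that the types in $X$ can receive. Define

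$$\gamma(\mathcal N)=\sup_{l\ge0,\ l\ne0}\ \frac1{l\cdot c}\int_0^\infty\nu\big(\{j:w_j(l)>s\}\big)\,ds.$$

The integral is the Choquet integral of the prices $w(l)$ with respect to $\nu$.

**Theorem 5.2.** *The supremum of $\alpha^*$ over all populations in $\mathcal N$ is exactly $\gamma(\mathcal N)$.*

By Corollary 4.4, LOCAL-MAJORIZATION attains this value within $1+\varepsilon$, without computing it.

**Proof:** If $k$ flows all have types in $X$, then $P_k^*\le\nu(X)$. So Lemma 5.1 gives $\alpha^*\le\gamma(\mathcal N)$.

For the converse, fix $l$ and number the types $1,\dots,h$ in order of decreasing price. Take $F^{h-j}$ flows of type $j$, where $F$ is a large integer. Let $k_j$ be the number of flows of types $1,\dots,j$, and let $\nu_j=\nu(\{1,\dots,j\})$.

Take a routing that attains $\nu_j$, and divide the bandwidth of each type equally among its flows. Each of these flows receives at most $\nu_j/F^{h-j}$. Give exactly $\nu_j/F^{h-j}$ to every flow of a later type. This adds at most $\nu_j/(F-1)$ bandwidth in total, so the congestion is $1+O(1/F)$. The $k_j$ smallest entries sum to $\nu_j$. Hence $P^*_{k_j}\to\nu_j$ as $F\to\infty$, for every $j$.

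Each set $\{j:w_j(l)>s\}$ is a prefix of the types. Lemma 5.1 therefore shows that $\liminf\alpha^*$ is at least the value of $l$ in the definition of $\gamma(\mathcal N)$. ∎

We give three applications. None of the bounds depends on the number of flows, the capacities or the route lengths.

**Networks with no conflict.** Let $K_{\mathcal N}$ be the feasible set with one flow of each type. By linear programming duality and monotonicity of the integral,

$$\gamma(\mathcal N)=\sup_{w\ge0,\ w\ne0}\ \frac{\int_0^\infty\nu(\{j:w_j>s\})\,ds}{\max_{x\in K_{\mathcal N}}w\cdot x}.$$

The numerator is never smaller than the denominator. If the two are always equal, the numerator is convex in $w$, so $\nu$ is submodular [20] and $K_{\mathcal N}$ is its polymatroid. Conversely, the greedy algorithm gives equality for polymatroids [20]. Thus $\gamma(\mathcal N)=1$ *if and only if $K_{\mathcal N}$ is a polymatroid*. The "if" direction is classical [11].

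**Routes through the root of a tree.** Measure depth in the tree by $l$. A route through the root with price above $s$ has an endpoint deeper than $s/2$. So it uses an edge that straddles depth $s/2$, and the total capacity of these edges bounds $\nu$. Edge $e$ straddles depth $s/2$ for a set of $s$ of measure $2l_e$. Hence $\gamma\le2$.

**Undirected routing from $h$ sources.** Suppose each type joins one of $h$ sources to some other vertex and may use any path. Then $\gamma\le2H_h$, where $H_h=\sum_{j\le h}1/j$. We use the random partition argument of [9].

Order the sources at random. Assign each vertex to the first source within $l$-distance $s/2$, if there is one. Call an edge *cut* if its ends are not assigned alike. The cut edges separate every type whose price exceeds $s$, so their capacity bounds $\nu$.

Let $d_1\le\dots\le d_h$ be the distances from the sources to the nearer end of $e$. If $e$ is cut, let $j$ be the first source in the random order with $d_j\le s/2$. Then $s/2<d_j+l_e$, and $j$ precedes the sources $1,\dots,j-1$, which has probability $1/j$. The probability that $e$ is cut therefore has integral over $s$ at most $2l_eH_h$, which proves the bound.

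This is tight up to a constant factor. On a path of $h$ unit edges with all pairs as types, unit prices give $\gamma\ge\frac1h\sum_{j\le h}\lfloor h/j\rfloor\ge H_h-1$.

### 5.2 The diameter cannot be avoided

Distant flows can change which bandwidth level matters most, and a fast algorithm cannot learn which level that is. Here routes are sets of edges, with coefficients in $\{0,1\}$.

**Theorem 5.3.** *Let $h\ge3$ and $1\le D\le h^{2h}$. Consider any algorithm, possibly randomized, that has no global sums, runs for at most $D$ iterations, and always outputs a feasible allocation. There is a connected fixed-route instance with $\rho=h^{O(h)}$, diameter $O(D)$ and $\alpha^*\le6$ on which $r(x)\ge h/18$ with probability at least $1/2$.*

**Proof:** Let $t_j=h^{2(j-h)}$ for $0\le j\le h$. We describe the capacities before scaling them by $1/t_0$.

Take a line of $h^h$ unit edges. For each *level* $j=1,\dots,h$, divide the line into $h^j$ equal intervals, and put $1/t_j$ flows on each interval. The levels $1,\dots,j$ together can receive at most $h^j$ bandwidth.

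The instance $I_j$ adds two groups of flows, each flow having a private edge:

- $h^{j-1}/t_0$ *small* flows, with private capacity $t_0$;
- $h^h/t_j$ *large* flows, with private capacity $t_j/3$.

To connect the instance, add edges $e_0,\dots,e_D$ of capacity $2h^h$, which never bind. All line flows use $e_0$. For $1\le a\le D$, the $a$-th small flow uses $e_{a-1}$ and $e_a$. All remaining small and large flows use $e_D$. The diameter is $O(D)$. Use the same bound $\rho$ and the same identifiers for the common flows in all the instances.

*The optimum of $I_j$ is at most 6.* Let $x^\circ$ give $t_0$ to the small flows and to the levels below $j$, and give $t_j/3$ to all other flows. The load on a line edge is at most $3/8+1/8$, so $x^\circ$ is feasible. By Lemma 2.2, it suffices to show that

$$\sum_i\min\{6x^\circ_i,t\}\ge\sum_i\min\{y_i,t\}\qquad\text{for all }y\in K\text{ and }t>0.$$

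There are three cases.

- If $t\le6t_0$, every term on the left equals $t$.
- If $6t_0<t\le2t_j$, the terms of the large flows and of the levels from $j$ upward equal $t$. The small flows contribute a surplus of at least $5h^{j-1}$, which covers all that $y$ gives to the levels below $j$.
- If $t>2t_j$, the small flows contribute no deficit. The large flows contribute a surplus of at least $h^h$, which covers all that $y$ gives to the line.

*The algorithm fails on some $I_j$.* The instances differ only in the flows attached at $e_D$ and their private edges. Within $D$ iterations, the output of the line flows therefore has the same distribution in all of them.

Let $a_jh^j$ be the expected total bandwidth of level $j$. Adding up the capacity constraints of the line gives $\sum_ja_j\le1$. Choose $j$ with $a_j\le1/h$.

In $I_j$, let $k$ be the number of flows that are small or belong to a level at most $j$. The small flows, the lower levels and level $j$ each receive at most $h^{j-1}$ in expectation. So $P_k(x)\le6h^{j-1}$ with probability at least $1/2$. On the other hand, $P_k^*\ge P_k(x^\circ)\ge h^j/3$. Theorem 2.1 gives $r(x)\ge h/18$. ∎

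Since $\rho=h^{O(h)}$, this ratio is $\Omega(\log\rho/\log\log\rho)$. Competing with the optimum of a single instance thus requires time proportional to the diameter, while competing with the optimum of a whole network does not. We leave open whether a stateless protocol can attain the guarantee of Theorem 4.3.
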